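# Exact Robust Discrete Optimization at a Nearby Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study robust 0-1 optimization under an ellipsoidal uncertainty set with uncorrelated data, when the algorithm may enlarge the radius by a factor of at most $1+\delta$. We show that this freedom restores polynomial solvability for every polynomially solvable nominal problem. For integer variances with sum $D$, a deterministic algorithm finds such a radius, and an exactly optimal solution for it, by solving $O(\delta^{-1/2}\log^2(2D/\delta))$ nominal problems. Means and variances are not altered. If the radius is instead drawn uniformly from the allowed range and $\delta\ge 2^{-n}$, then $O(n^{3/2}\delta^{-1/2})$ nominal problems suffice in expectation, for arbitrary real data in $n$ variables. For $2^{-n/30}\le\delta\le1$, no error-free algorithm that accesses the feasible set only through a nominal solver improves on this order. The deterministic method extends to every bounded uncertainty set of nonnegative deviations defined by a fixed number of separable convex budgets. There it reaches additive error $\epsilon$ for nearby budgets, using a number of nominal problems polynomial in $n$, $1/\delta$ and the number of digits of accuracy.

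## 1 Introduction

A central question in robust discrete optimization is which uncertainty sets preserve the tractability of the nominal problem. For budgeted uncertainty, $n+1$ nominal problems suffice [2]. Bertsimas and Sim [3] took up the question for ellipsoids. They proved NP-hardness for correlated data and preservation of complexity for uncorrelated data with equal variances. They left open the case of a general diagonal covariance matrix, in which one minimizes $c'x+\Omega\sqrt{d'x}$ over $X\subseteq\{0,1\}^n$.

For this case, [3] gives a pseudopolynomial exact method, an additive approximation and a local search. Nikolova [13] gives a fully polynomial approximation scheme. Exact methods based on enumerating parametric solutions are polynomial for matroids and take time $n^{O(\log n)}$ for shortest paths [14]. Smoothed polynomial bounds are known when the cost vectors are randomly perturbed [10, 15]. Buchheim [6] rules out oracle-polynomial algorithms for general ellipsoids. Buchheim and Kurtz [7] survey the area.

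The polynomial methods that apply to every $X$ change the data or give up optimality, so their output need not be optimal for the true means and variances at any radius. The radius, on the other hand, is a design parameter that is seldom specified to many digits. This suggests asking for an exact optimum at some radius slightly above the requested one. To our knowledge, no polynomial bound was known for this task, even if the radius may be doubled. We prove the following.

(a) A deterministic algorithm performs the task with $O(\delta^{-1/2}\log^2(2D/\delta))$ nominal problems, for integer variances with sum $D$. It is also polynomial for sums of a fixed number of axis-parallel ellipsoids.

(b) For a uniformly random radius, a branch-and-bound algorithm finds an exact optimum with $O(n^{3/2}\delta^{-1/2})$ nominal problems in expectation, on every instance, provided $\delta\ge2^{-n}$.

(c) The bound in (b) is optimal among error-free oracle algorithms for $2^{-n/30}\le\delta\le1$, even if they choose the radius.

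(d) For any fixed number of separable convex budgets, a deterministic algorithm finds nearby budgets and an $\epsilon$-optimal solution for them. The number of nominal problems is polylogarithmic in $1/\epsilon$.

In the terminology of Makarychev and Makarychev [12], (a) is a certified algorithm, here with a perturbation confined to one scalar per ellipsoid. The method behind (a) and (d) first subtracts convex functions from the objective, and then replaces them one at a time by tangents. It is an algorithmic form of the variational principles of Stegall [16] and of Borwein and Preiss [4]. Penalties centered at successive approximate minimizers come from [4], and are used in convex optimization by Allen-Zhu [1]. The lower bound uses a hiding set in the sense of Kaibel and Weltge [9]. Part (d) uses the logarithmic Laplace transform, as in Klartag [11] and Bubeck and Eldan [5].

**Structure of the paper.** Section 2 states the problem and Section 3 develops the basic tools. Sections 4 to 7 prove (a) to (d) in order. Section 8 lists what remains open.

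## 2 Formulation of the Nearby Radius Problem

Let $X\subseteq\{0,1\}^n$ be nonempty. A *call* minimizes a linear function over $X$ and returns an optimal solution. For $c\in\mathbb R^n$ and nonzero vectors $d_1,\dots,d_k\ge0$, consider

$$\min_{x\in X}\ F_\Omega(x),\qquad F_\Omega(x)=c'x+\sum_{i=1}^k\Omega_i\sqrt{d_i'x}. \tag{1}$$

This is the robust counterpart under a Minkowski sum of $k$ axis-parallel ellipsoids. The problem of [3] is the case $k=1$.

We normalize the requested radii to 1. For $k=1$ this only requires dividing $c$ by the radius. For $k>1$ the squared radii are absorbed into the $d_i$. Rational $d_i$ can be made integral by scaling the objective.

Given $0<\delta\le1$, the *nearby radius problem* asks for $\Omega\in[1,1+\delta]^k$ and an optimal solution of Problem (1) for this $\Omega$. Such a solution has at least the requested protection. If $c\ge0$, it is also a $(1+\delta)$-approximation at the requested radii, since $F_e\le F_\Omega\le(1+\delta)F_e$. Here $e$ is the vector of ones.

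All our algorithms make calls only with cost vectors that are at least $c$, so nonnegative costs stay nonnegative. The letter $C$ denotes absolute constants.

## 3 Structural Results

For $u\in\mathbb R^k_+$ let

$$a_x(u)=c'x+\sum_{i=1}^k\frac{d_i'x}{4u_i},\qquad f(u)=\min_{x\in X}a_x(u),$$

where $0/0=0$ and $w/0=\infty$ for $w>0$. For $u>0$, one call evaluates $f(u)$. We write $v=\sqrt u$ coordinatewise.

**Proposition 1** *Let $\gamma\in[1,2]^k$, $\Omega_i=\sqrt{\gamma_i}$, $u_i(x)=\sqrt{d_i'x/(4\gamma_i)}$ and $v(x)=\sqrt{u(x)}$. The function $a_x(u)+\gamma'u$ has the unique minimizer $u(x)$ on $\mathbb R^k_+$, with value $F_\Omega(x)$. For $u>0$,*

$$a_x(u)+\gamma'u-F_\Omega(x)\ \ge\ \|v-v(x)\|_2^2 .$$

*If also $v\ge v(x)$, the left side is at most $8\|v-v(x)\|_2^2$.*

**Proof :** The first claim follows by minimizing each coordinate separately. For $u>0$ the left side equals

$$\sum_i\gamma_i\frac{(u_i-u_i(x))^2}{u_i}=\sum_i\gamma_i\,(v_i-v_i(x))^2\Big(1+\frac{v_i(x)}{v_i}\Big)^2,$$

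which gives both bounds. ■

Choosing the radii thus amounts to choosing the linear term $\gamma'u$ added to $f$. The following construction chooses it gradually. It applies to any function $f$ on $\mathbb R_+^k$ or $\mathbb R^k$.

Let $h_0,\dots,h_{K-1}$ be differentiable convex functions with gradients in $[-\delta/K,0]^k$. Given points $u^0,\dots,u^{K-1}$, define

$$\begin{aligned}
B_\ell(u)&=h_\ell(u)-h_\ell(u^\ell)-\nabla h_\ell(u^\ell)'(u-u^\ell),\\
f_0(u)&=f(u)+e'u-\sum_{\ell=0}^{K-1}h_\ell(u),\qquad f_{\ell+1}=f_\ell+B_\ell .
\end{aligned}\tag{2}$$

The function $f_\ell$ depends only on $u^0,\dots,u^{\ell-1}$.

**Proposition 2**

**(a)** *Each $f_\ell-f$ is concave, with gradient in $[1,1+\delta]^k$.*

**(b)** *Up to a constant, $f_K(u)=f(u)+\gamma'u$, where $\gamma=e-\sum_\ell\nabla h_\ell(u^\ell)\in[1,1+\delta]^k$.*

**(c)** *If $f_\ell(u^\ell)\le\inf f_\ell+\epsilon$, then every minimizer $u^*$ of $f_{\ell+1}$ satisfies $B_\ell(u^*)\le\epsilon$.*

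**Proof :** Adding $B_\ell$ replaces $h_\ell$ by its tangent at $u^\ell$, which gives (a) and (b). For (c),

$$f_\ell(u^*)+B_\ell(u^*)\le f_{\ell+1}(u^\ell)=f_\ell(u^\ell)\le f_\ell(u^*)+\epsilon .$$ ■

Part (c) confines all global minimizers of the next function to a neighborhood of the current point. After $K$ rounds only a linear perturbation remains.

## 4 A Deterministic Exact Algorithm

Assume that the $d_i$ are integral and let $D=\max_i d_i'e$. Let $b$ be the least power of two with $b^4\ge D$. Let $K$ be the least positive integer such that

$$2^K>96\,b^4Q,\qquad\text{where } Q=\big\lceil12K\sqrt{k/\delta}\,\big\rceil. \tag{3}$$

Then $K=O(\log(2kD/\delta))$. Put $\tau_\ell=b2^{-\ell}$ and $\kappa=\delta/(K(2K+1))$.

Define a convex function $H$ on $[0,\infty)$ by $H(0)=0$ and by letting its derivative interpolate linearly the values

$$H'(0)=-(2K+1)\kappa,\qquad H'(2^j\tau_K^2)=(j-2K)\kappa\quad(j=0,\dots,2K),$$

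with $H'=0$ beyond $b^2$. In (2) we take $h_\ell(u)=\sum_iH(u_i)$ for every $\ell$.

**Algorithm 1** *Successive replacement by tangents.*

**Input:** $c,d_1,\dots,d_k,\delta$ and a nominal solver.

**Output:** Radii $\Omega\in[1,1+\delta]^k$ and an optimal solution of Problem (1).

**Algorithm:**

1. Set $v^0=be$ and $u^0=b^2e$.
2. For $\ell=1,\dots,K$, consider all $v\in\{\tau_\ell,2\tau_\ell,\dots,b\}^k$ with $\|v-v^{\ell-1}\|_\infty\le Q\tau_\ell$. Let $v^\ell$ minimize $f_\ell(v_1^2,\dots,v_k^2)$ among them, and set $u_i^\ell=(v_i^\ell)^2$.
3. Output $\Omega_i=\sqrt{\gamma_i}$, with $\gamma$ as in Proposition 2(b), and the solution $y$ returned by the call at $u^K$.

**Theorem 1** *For integral $d_i$, Algorithm 1 solves the nearby radius problem with at most $L\,(CL\sqrt{k/\delta})^k$ calls, where $L=\log_2(2kD/\delta)$. For $k=1$ this is $O(\delta^{-1/2}\log^2(2D/\delta))$. For fixed $k$, rational data and a polynomial-time nominal solver, the running time is polynomial in the input size and $1/\delta$.*

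**Proof :** *Rounding.* Each $f_\ell$ is lower semicontinuous and coercive on $\mathbb R^k_+$, so it has a minimizer. Let $u^*$ be any minimizer, let $x$ attain $f(u^*)$, and let $\tilde\gamma$ be the gradient of $f_\ell-f$ at $u^*$.

By Proposition 2(a), the function $a_x(u)+\tilde\gamma'u$ plus a suitable constant majorizes $f_\ell$ and agrees with it at $u^*$. Hence $u^*$ minimizes this function too. Proposition 1 gives $v^*\le be$ and

$$f_\ell(u)\le\min f_\ell+8k\tau^2\qquad\text{whenever } v>0 \text{ and } v^*\le v\le v^*+\tau e. \tag{4}$$

*Curvature.* Almost everywhere on $[\tau_K^2,b^2]$ we have $H''(t)\ge\kappa/t$. For $p,q\in[0,b^2]$, put $\bar p=\max(p,\tau_K^2)$ and $\bar q=\max(q,\tau_K^2)$. Then

$$H(p)-H(q)-H'(q)(p-q)\ \ge\ \kappa\Big(\bar p\ln\frac{\bar p}{\bar q}-\bar p+\bar q\Big)\ \ge\ \kappa\big(\sqrt{\bar p}-\sqrt{\bar q}\big)^2 .$$

The last step uses $\ln z\ge1-1/z$ with $z=\sqrt{\bar p/\bar q}$. Therefore, for $u\in[0,b^2]^k$,

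$$\|v-v^\ell\|_\infty\le\tau_K+\sqrt{B_\ell(u)/\kappa}. \tag{5}$$

*Induction.* We claim that

$$f_\ell(u^\ell)\le\min f_\ell+8k\tau_\ell^2\qquad(\ell=0,\dots,K). \tag{6}$$

For $\ell=0$ this is (4). Suppose it holds for some $\ell<K$, and let $u^*$ be any minimizer of $f_{\ell+1}$. Proposition 2(c), inequality (5) and $8k/\kappa\le25kK^2/\delta$ give

$$\|v^*-v^\ell\|_\infty\le\tau_K+5K\sqrt{k/\delta}\;\tau_\ell\le(Q-1)\tau_{\ell+1}. \tag{7}$$

Round each coordinate of $v^*$ up to a positive multiple of $\tau_{\ell+1}$. The resulting point is examined in Step 2, so (4) proves (6) for $\ell+1$.

*Exactness.* Let $x^*$ be optimal for the output radii. By Propositions 1 and 2(b), $u(x^*)$ minimizes $f_K$. Thus (7) and Step 2 give $\|v(x^*)-v^K\|_\infty\le2Q\tau_K$. By (6),

$$a_y(u^K)+\gamma'u^K\le F_\Omega(x^*)+8k\tau_K^2\le F_\Omega(y)+8k\tau_K^2 .$$

Proposition 1 then gives $\|v(y)-v^K\|_\infty\le\sqrt{8k}\,\tau_K\le Q\tau_K$. Since $d_i'x=4\gamma_iv_i(x)^4$, we obtain from (3)

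$$|d_i'y-d_i'x^*|\le32b^3\cdot3Q\tau_K=96\,b^4Q\,2^{-K}<1 .$$

Both numbers are integers, so $d_i'y=d_i'x^*$ for all $i$. As $a_y(u^K)\le a_{x^*}(u^K)$, it follows that $c'y\le c'x^*$. Hence $y$ is optimal.

There are at most $K(2Q+1)^k$ calls. The function $H$ is piecewise quadratic, so for rational data all computations, including that of $\Omega_i^2$, involve rationals of polynomial size. ■

## 5 Branch and Bound for a Random Radius

Algorithm 1 chooses the radius with care. We next show that a random choice works as well, with a bound that does not depend on the size of the numbers.

Let $k=1$, let $d\ge0$ be real, and write $s(x)=\sqrt{d'x}$. Define the concave functions

$$G(\omega)=\min_{x\in X}F_\omega(x),\qquad g(\theta)=\min_{x\in X}(c+\theta d)'x .$$

For $\theta>0$ we have the identity

$$(c+\theta d)'x+\frac{\omega^2}{4\theta}=F_\omega(x)+\theta\Big(s(x)-\frac{\omega}{2\theta}\Big)^2. \tag{8}$$

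Let $N\le2^n$ be the number of linear pieces of $G$ on $[1,1+\delta]$. Suppose we are given $R\ge1$ *octaves* $[2^j,2^{j+1}]$, $j\in\mathbb Z$, that cover all values $\omega/(2s(x))$ with $\omega\in[1,2]$, $x\in X$ and $s(x)>0$.

One can always take $R\le3n$. Sort the positive entries of $d$ increasingly and let $D_j$ be their partial sums. A subset sum in $(D_{j-1},D_j]$ uses an entry of index at least $j$. It is therefore at least $\max(D_{j-1},D_j-D_{j-1})\ge D_j/2$. Three octaves cover the corresponding values of $\omega/(2s)$.

For an interval $I$, let $g_I$ be the affine function that agrees with $g$ at the endpoints of $I$, and put

$$\mathrm{LB}(I)=\min_{\theta\in I}\Big(g_I(\theta)+\frac{\Omega^2}{4\theta}\Big).$$

**Algorithm 2** *Best-first bisection.*

**Input:** $c,d$, a radius $\Omega\in[1,2]$, the octaves and a nominal solver.

**Output:** An optimal solution of Problem (1).

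**Algorithm:**

1. Evaluate $g$ at the endpoints of the octaves and at $2/\sqrt{d_{\min}}$, where $d_{\min}$ is the least positive entry of $d$. The octaves are the current intervals. Throughout, $U$ is the least value of $F_\Omega$ among the solutions returned so far.
2. While some current interval has $\mathrm{LB}(I)<U$, take one with the least bound, evaluate $g$ at its midpoint, and replace it by its two halves.
3. Output a solution of value $U$.

An interval obtained by $\ell$ bisections has *width* $r=2^{-\ell}$. The ratio of its endpoints lies in $[1+r/2,1+r]$.

**Proposition 3** *If Algorithm 2 stops, then $U=G(\Omega)$. If it bisects an interval $[\theta_1,\theta_2]$ of width $r$, then the solution $x_1$ returned at $\theta_1$ satisfies, with $\sigma=\Omega/(2\theta_1)$,*

$$F_\Omega(x_1)\le G(\Omega)+r^2\sigma,\qquad |s(x_1)-\sigma|\le r\sigma. \tag{9}$$

**Proof :** The solution $y$ returned at $\theta=2/\sqrt{d_{\min}}$ satisfies $F_\Omega(y)\le(c+\theta d)'y\le F_\Omega(x)$ for every $x\in X$ with $s(x)=0$.

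So if $U>G(\Omega)$, an optimal $x^*$ has $s(x^*)>0$, and some current interval $I$ contains $\Omega/(2s(x^*))$. Since $g_I\le g$ on $I$, identity (8) gives $\mathrm{LB}(I)\le G(\Omega)$. This proves the first claim. It also shows that every bisected interval has $\mathrm{LB}\le G(\Omega)$.

Let $I=[\theta_1,\theta_2]$ be bisected. By (8), the function defining $\mathrm{LB}(I)$ is at least $U$ at both endpoints. Its minimizer $\theta_0$ is therefore interior, and $g_I$ has slope $\sigma_0^2$, where $\sigma_0=\Omega/(2\theta_0)$. Evaluating the function at $\theta_1$ in two ways gives

$$F_\Omega(x_1)+\theta_1(s(x_1)-\sigma)^2=\mathrm{LB}(I)+\theta_1(\sigma_0-\sigma)^2\le G(\Omega)+\theta_1r^2\sigma^2 .$$

Now (9) follows from $F_\Omega(x_1)\ge G(\Omega)$ and $\theta_1\sigma\le1$. ■

**Theorem 2** *If $\Omega$ is uniform on $[1,1+\delta]$, the expected number of calls of Algorithm 2 is*

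$$O\Big(\frac{R+\sqrt R\,\log(2N/\delta)}{\sqrt\delta}\Big).$$

*With $R\le3n$ and $\delta\ge2^{-n}$, this is $O(n^{3/2}\delta^{-1/2})$.*

**Proof :** Let $s^*(\omega)$ be the value of $s$ at an optimal solution for radius $\omega>0$. It is nonincreasing, so $\theta^*(\omega)=\omega/(2s^*(\omega))\in(0,\infty]$ is nondecreasing.

Let $I=[\theta_1,\theta_2]$ be a bisected interval of width $r$. Let $0<t<1$ be such that $\nu=r+r^2/t\le1/2$. We have

$$F_\Omega(x_1)\pm t\,s(x_1)\ \ge\ G(\Omega\pm t)\ \ge\ G(\Omega)\pm t\,s^*(\Omega\pm t).$$

Together with (9) this yields

$$s^*(\Omega+t)\le(1+\nu)\sigma,\qquad s^*(\Omega-t)\ge(1-\nu)\sigma. \tag{10}$$

Consequently

$$I\subseteq\big[(1-\nu)\,\theta^*(\Omega-t),\ (1+\nu)(1+r)\,\theta^*(\Omega+t)\big].$$

Let $A(\omega)$ be the measure, with respect to $d\theta/\theta$, of the part of the octaves below $\theta^*(\omega)$. The function $A$ is nondecreasing with values in $[0,R]$. Intervals of width $r$ have disjoint interiors and measure at least $r/3$. Hence the number $n_r$ of them that are bisected satisfies

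$$n_r\le\frac3r\big(A(\Omega+t)-A(\Omega-t)\big)+12\Big(1+\frac rt\Big). \tag{11}$$

The first term on the right has expectation at most $6Rt/(\delta r)$.

We next show that $n_r=0$ if $r\le1/4$ and $\Omega$ is more than $8r$ away from both ends of its linear piece. Let $x^*$ be optimal on this piece, and suppose that $I$ is bisected. Inequality (10) with $t=r$ gives $|s(x^*)-\sigma|\le2r\sigma$. Both radii $\omega_i=2\theta_is(x^*)$, $i=1,2$, are then within $8r$ of $\Omega$, so $x^*$ is optimal for them.

By (8) with $\omega=\omega_i$, the solution $x^*$ attains $g(\theta_i)$, and every solution that attains it has the same values of $c'x$ and $s(x)$. Thus $g_I(\theta)=(c+\theta d)'x^*$, and $\mathrm{LB}(I)\ge F_\Omega(x^*)=F_\Omega(x_1)\ge U$. This contradicts the bisection of $I$.

Put $r_0=(\delta/(4(N+R)))^2$. We sum over three ranges of dyadic widths.

*Widths $r>\sqrt\delta/4$.* The trivial bound $n_r\le R/r$ sums to $O(R/\sqrt\delta)$.

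*Widths $r_0<r\le\sqrt\delta/4$.* Take $t=4r^2+r\sqrt{\delta/R}$ in (11). Then

$$\mathbb E\,n_r\le24Rr/\delta+30\sqrt{R/\delta}.$$

The sum is $O\big(R/\sqrt\delta+\sqrt{R/\delta}\,\log(1/r_0)\big)$.

*Widths $r\le r_0$.* Take $t=r^{3/2}$. Since $\Pr(n_r>0)\le16Nr/\delta$, inequality (11) gives $\mathbb E\,n_r=O((R+N)\sqrt r/\delta)$. The sum is $O(1)$.

Step 1 makes at most $2R+1$ calls, and $\sqrt R\log R=O(R)$. The theorem follows. ■

For constant $\delta$ the bound is often polylogarithmic. With equal variances, $N\le n+1$ and $R=O(\log n)$. Then $O(\log^{3/2}n)$ expected calls replace the $n+1$ calls that [3] uses at a prescribed radius.

For shortest paths with nonnegative costs, $N\le n^{O(\log n)}$ by Gusfield's bound [8]. If the positive variances are within a polynomial factor of each other, $O(\log^{5/2}n)$ expected calls suffice.

## 6 A Matching Lower Bound

In this section an algorithm knows $c$ and $d$, but learns about $X$ only through calls. It may use arbitrary cost vectors and unlimited computation, and it must be correct for every nonempty $X$.

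**Theorem 3** *Let $m\ge100$, $n=12(m+1)$ and $2^{-m/2}\le\delta\le1$. There are $c,d\ge0$ and $X_0\subseteq\{0,1\}^n$ on which every error-free algorithm for the nearby radius problem with $k=1$ makes at least $m^{3/2}/(80\sqrt\delta)$ calls. This holds whether the radius in $[1,1+\delta]$ is given to the algorithm or chosen by it.*

**Proof :** Split the variables into two blocks of $6m+6$ bits. Each block encodes in binary a variance in $[0,2^{4m+3})$ and a cost in $[0,2^{2m+3})$. Let $d'x$ and $c'x$ be the averages of the two encoded variances and costs. With $\mu=\delta/(m\ln2)<1/64$, define

$$\Phi(s)=2^{2m+3}-(1+\delta)s+\mu s\big(\ln(s/2^m)-1\big),\qquad X_0=\{x: c'x\ge\Phi(s(x))\},$$

where $\Phi(0)$ is defined by continuity.

Run the algorithm on $X_0$ and let $\Omega$ be its final radius. The function $\Phi(s)+\Omega s$ has second derivative $\mu/s$. Its minimizer and minimum are

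$$z=2^m\exp\big((1+\delta-\Omega)/\mu\big)\in[2^m,2^{2m}],\qquad V=2^{2m+3}-\mu z .$$

Thus $F_\Omega\ge V$ on $X_0$.

Let $t_i=(1-4\sqrt\mu)^iz$, for those $i\ge0$ with $t_i\ge2\sqrt{z/\mu}$. Since $1-4\sqrt\mu\ge\exp(-8\sqrt\mu)$ and $\mu z\ge2^{m/2}/m$, the number of these indices is at least

$$\frac{\ln(\mu z/4)}{16\sqrt\mu}\ \ge\ \frac{m}{64\sqrt\mu}\ \ge\ \frac{m^{3/2}}{80\sqrt\delta}.$$

Put $s_i=\lfloor z+t_i\rfloor\in[z,2z]$. Let $p_i$ be the block that encodes the variance $s_i^2$ and the cost $\lceil V-\Omega s_i\rceil-1$. Both numbers are in the allowed ranges. The point $y^i=(p_i,p_i)$ has $F_\Omega(y^i)<V$. So it lies outside $X_0$ and is the unique optimum over $X_0\cup\{y^i\}$.

We claim that $(p_i,p_j)$ and $(p_j,p_i)$ belong to $X_0$ for $i<j$. Let $x$ be either point. We have

$$\Delta:=s_i-s_j\ge4\sqrt\mu\,t_i-1\ge3.5\sqrt\mu\,t_i .$$

Moreover $s(x)=\sqrt{(s_i^2+s_j^2)/2}$ lies in $[z,z+t_i]$ and exceeds $(s_i+s_j)/2$ by at least $\Delta^2/(16z)$. Using $\mu t_i^2\ge4z$ and then Taylor's theorem at $z$, we get

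$$c'x+\Omega s(x)\ \ge\ V-1+\frac{\Delta^2}{16z}\ \ge\ V+\frac{\mu t_i^2}{2z}\ \ge\ \Phi(s(x))+\Omega s(x).$$

This proves the claim.

Say that a call *exposes* $y^i$ if, under its cost vector, $y^i$ is strictly cheaper than every point of $X_0$. By the claim, $y^i+y^j$ is a sum of two points of $X_0$, so a call exposes at most one $y^i$.

If there are fewer calls than indices, some $y^i$ is never exposed. All answers are then valid for both $X_0$ and $X_0\cup\{y^i\}$. These two instances have no common optimal solution, a contradiction. ■

Padding with dummy variables gives the same order for all large $n$ and $2^{-n/30}\le\delta\le1$. In this range, the worst-case expected number of calls of the best error-free algorithm is therefore $\Theta(n^{3/2}\delta^{-1/2})$.

After scaling, the instance has integer variances with $\log D=\Theta(n)$. So for these parameters Algorithm 1 is within a factor $O(\sqrt{\log D})$ of optimal. Taking $\delta=2^{-m/2}$ shows that a polynomial oracle algorithm needs some freedom in the radius.

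## 7 Separable Convex Uncertainty Sets

We now let the cost vector be $c+s$, with $s$ in

$$\mathcal U_\gamma=\Big\{s:\ 0\le s_j\le b_j\ \ (j=1,\dots,n),\quad \sum_{j}\psi_{ij}(s_j)\le\gamma_i\ \ (i=1,\dots,k)\Big\}.$$

Each $\psi_{ij}$ is continuous, convex and nonnegative on $[0,b_j]$, with $\psi_{ij}(0)=0$. The requested budgets are normalized to 1. These sets include intersections of a box with axis-parallel ellipsoids, weighted $p$-norm balls and linear budgets. Let $S=\sum_jb_j$.

**Theorem 4** *Let $0<\epsilon<S$ and $K=\lceil\log_2(S/\epsilon)\rceil$. A deterministic algorithm finds $\gamma\in[1,1+\delta]^k$ and $y\in X$ with*

$$\max_{s\in\mathcal U_\gamma}(c+s)'y\ \le\ \min_{x\in X}\max_{s\in\mathcal U_\gamma}(c+s)'x+\epsilon,$$

*using at most $K\,(Ck^2nK/\delta)^k$ calls.*

The theorem counts calls only. The algorithm also evaluates integrals and constructs finite nets, which require no access to $X$. We do not bound the time these steps take.

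**Proof :** *Duality.* By decreasing the $b_j$ we may assume $\psi_{ij}\le2$. This leaves $\mathcal U_\gamma$ unchanged for $\gamma\le2e$. For $u\in\mathbb R^k$ put

$$\alpha_j(u)=\max_{0\le s\le b_j}\Big(s-\sum_iu_i\psi_{ij}(s)\Big),\qquad P(u)=3\sum_i\max(-u_i,0).$$

Redefine $f$, and define $\varphi$, by

$$f(u)=P(u)+\min_{x\in X}(c+\alpha(u))'x,\qquad \varphi=P+\sum_j\alpha_j .$$

One call evaluates $f$. Since $s=0$ satisfies the budgets strictly, Lagrangian duality shows that the worst-case cost of $x$ is

$$\min_{u\ge0}\ \big(\gamma'u+P(u)+(c+\alpha(u))'x\big).$$

Raising a negative coordinate of $u$ to zero decreases this expression, so we may minimize over all of $\mathbb R^k$. It therefore suffices to find $\gamma$ and an $\epsilon$-minimizer of $f(u)+\gamma'u$. The call at that point returns $y$.

The function $\varphi$ is convex, with subgradients in $[-\Lambda,0]^k$, where $\Lambda=2n+3$. The difference

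$$f-\varphi=\min_{x\in X}\Big(c'x-\sum_j(1-x_j)\alpha_j\Big)$$

is concave. The domain of the conjugate $\varphi^*$ lies in $[-\Lambda,0]^k$, and because of $P$ it contains a cube.

*Choice of the functions $h_\ell$.* Put $\lambda=\delta/(\Lambda K)$, $M=(320k)^2/\lambda$, $\epsilon_\ell=S2^{-\ell}$ and $\eta_\ell=M\epsilon_\ell$. We apply construction (2) with

$$h_\ell(u)=\lambda\eta_\ell\ln\int\exp\Big(\frac{p'u-\varphi^*(p)}{\eta_\ell}\Big)\,dp .$$

This function is smooth and convex. Its gradient is $\lambda$ times an average of points of $[-\Lambda,0]^k$, so it lies in $[-\delta/K,0]^k$.

We have $\alpha_j\ge0$ and $\alpha_j(0)=b_j$. With Proposition 2(a) this gives $f_\ell(u)\ge f_\ell(0)-S+\|u\|_1$. Hence minimizers exist, and $u^0=0$ is an $\epsilon_0$-minimizer of $f_0$.

Given an $\epsilon_\ell$-minimizer $u^\ell$ of $f_\ell$, we show how to find an $\epsilon_{\ell+1}$-minimizer of $f_{\ell+1}$. Write $\eta=\eta_\ell$, fix $p_0\in\partial\varphi(u^\ell)$, and define

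$$\beta(p)=\varphi(u^\ell)+\varphi^*(p)-p'u^\ell,\qquad E=\{p:\beta(p)\le\eta\},\qquad |z|_E=\frac1\eta\max_{p,q\in E}(p-q)'z .$$

The function $\beta$ is convex and nonnegative, and $\beta(p_0)=0$. So $E$ is a compact convex set with interior, and $|\cdot|_E$ is a norm.

*Every minimizer $u^*$ of $f_{\ell+1}$ satisfies $|u^*-u^\ell|_E\le1/2$.* Let $z=u^*-u^\ell$. Let $\pi$ be the probability measure with density proportional to $\exp(-\beta/\eta)$, and let $\bar p$ be its mean. Put $Y(p)=(p-\bar p)'z/\eta$ and $\rho=\mathbb E_\pi|Y|$. By Proposition 2(c),

$$\ln\mathbb E_\pi\exp(Y)=\frac{B_\ell(u^*)}{\lambda\eta}\le\frac1{(320k)^2}.$$

We have $\exp(t)\ge1+t+\max(t,0)^2/2$ and $\mathbb E_\pi Y=0$. Hence $\mathbb E_\pi\exp(Y)\ge1+\rho^2/8$, and so $\rho\le1/(80k)$.

Fix $q\in E$ and let $T(p)=(1-\frac1{2k})p+\frac1{2k}q$. The Jacobian of $T$ is at least $1/2$, and $\beta(T(p))\le\beta(p)+\eta/2$. Thus $\pi(T(J))\ge\pi(J)/4$ for every measurable set $J$.

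Take $J=\{|Y|\le2\rho\}$, which has measure at least $1/2$. On $T(J)$ we have $|Y|\ge|Y(q)|/(2k)-2\rho$. Therefore

$$\rho\ge\frac18\Big(\frac{|Y(q)|}{2k}-2\rho\Big),$$

which gives $|Y(q)|\le20k\rho\le1/4$. As $q\in E$ was arbitrary, $|z|_E\le1/2$.

*A net of this ball contains a good point.* If $\beta(p)$ is finite, moving $p$ toward $p_0$ until it enters $E$ shows that $(p-p_0)'z\le\max(\eta,\beta(p))\,|z|_E$ for every $z$. For $|z|_E\le1$ it follows that

$$0\le\varphi(u^\ell+z)-\varphi(u^\ell)-p_0'z=\sup_p\big((p-p_0)'z-\beta(p)\big)\le\eta .$$

Let $\mathcal B=\{u:|u-u^\ell|_E\le1/2\}$. By the last display, every subgradient $p$ of $\varphi$ at a point of $\mathcal B$ satisfies $|(p-p_0)'z|\le2\eta|z|_E$ for all $z$.

The function $f_{\ell+1}-\varphi$ is concave. Let $-p^*$ be a supergradient of it at $u^*$. Minimality of $u^*$ implies $p^*\in\partial\varphi(u^*)$. For $u\in\mathcal B$ and $p\in\partial\varphi(u)$ we obtain

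$$\begin{aligned}
f_{\ell+1}(u)-f_{\ell+1}(u^*)&\le\varphi(u)-\varphi(u^*)-(p^*)'(u-u^*)\\
&\le(p-p^*)'(u-u^*)\ \le\ 4\eta\,|u-u^*|_E .
\end{aligned}$$

By volume comparison, $\mathcal B$ has a $1/(8M)$-net with at most $(1+8M)^k$ points. Let $u^{\ell+1}$ minimize $f_{\ell+1}$ on this net. Its error is at most $4\eta/(8M)=\epsilon_{\ell+1}$.

After $K$ rounds, Proposition 2(b) supplies $\gamma$, and $u^K$ is an $\epsilon$-minimizer of $f(u)+\gamma'u$. The number of calls is at most $K(1+8M)^k$. ■

## 8 Conclusions

Under uncorrelated ellipsoidal uncertainty, every polynomially solvable 0-1 problem remains exactly solvable in polynomial time if the radius may grow by an inverse polynomial fraction. With randomization, the price is $\Theta(n^{3/2}\delta^{-1/2})$ nominal problems for $2^{-n/30}\le\delta\le1$. For a fixed number of separable convex budgets, the same freedom makes the number of nominal problems polylogarithmic in the inverse accuracy.

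We have not closed the gap of $\sqrt{\log D}$ between the deterministic algorithm and the lower bound, nor found a deterministic bound independent of $D$. Theorem 3 concerns oracle algorithms. It does not decide the complexity of any particular problem, such as assignment, at a prescribed radius.

## References

[1] Allen-Zhu, Z. (2018): How to make the gradients small stochastically, *Proc. NeurIPS*.

[2] Bertsimas, D., M. Sim (2003): Robust discrete optimization and network flows, *Math. Prog.* 98, 49-71.

[3] Bertsimas, D., M. Sim (2004): Robust discrete optimization under ellipsoidal uncertainty sets, manuscript.

[4] Borwein, J. M., D. Preiss (1987): A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.* 303, 517-527.

[5] Bubeck, S., R. Eldan (2015): The entropic barrier: a simple and optimal universal self-concordant barrier, *Proc. COLT*.

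[6] Buchheim, C. (2020): A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization, *Discrete Appl. Math.* 285.

[7] Buchheim, C., J. Kurtz (2018): Robust combinatorial optimization under convex and discrete cost uncertainty, *EURO J. Comput. Optim.* 6, 211-238.

[8] Gusfield, D. (1980): Sensitivity analysis for combinatorial optimization, Technical Report UCB/ERL M80/22, University of California, Berkeley.

[9] Kaibel, V., S. Weltge (2015): Lower bounds on the sizes of integer programs without additional variables, *Math. Prog.* 154, 407-425.

[10] Kelner, J. A., E. Nikolova (2007): On the hardness and smoothed complexity of quasi-concave minimization, *Proc. FOCS*.

[11] Klartag, B. (2006): On convex perturbations with a bounded isotropic constant, *Geom. Funct. Anal.* 16, 1274-1290.

[12] Makarychev, K., Y. Makarychev (2020): Certified algorithms: worst-case analysis and beyond, *Proc. ITCS*.

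[13] Nikolova, E. (2010): Approximation algorithms for reliable stochastic combinatorial optimization, *Proc. APPROX*.

[14] Nikolova, E., J. A. Kelner, M. Brand, M. Mitzenmacher (2006): Stochastic shortest paths via quasi-convex maximization, *Proc. ESA*.

[15] Röglin, H., S.-H. Teng (2009): Smoothed analysis of multiobjective optimization, *Proc. FOCS*.

[16] Stegall, C. (1978): Optimization of functions on certain subsets of Banach spaces, *Math. Ann.* 236, 171-176.
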